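# A Distributed Swept-Newton Algorithm for Cooperative Energy Management With Polylogarithmic Dependence on the Conditioning of Separable Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks whether local second-order information can free fully distributed energy management from the conditioning of the cost functions. A distributed swept-Newton (DSN) algorithm is given for separable convex costs under linear balance equations. Each device solves a damped local problem, each bus updates one price, and the damping follows a periodic schedule fixed in advance. Let $\chi$ be a known bound on the basis condition number of the balance matrix, and let $R$ be a known bound on the norm of a primal-dual solution. The algorithm reaches cost error and imbalance $\varepsilon$ in $\chi\,\mathrm{polylog}(\chi R/\varepsilon)$ synchronous rounds. Capacity limits are allowed, and neither smoothness nor strong convexity is needed. For lossless networks with $n$ buses and $m$ devices and lines, $\chi\le2\sqrt{mn}$. In the worst case, no distributed algorithm can improve the linear dependence on $\chi$. For smooth, strongly convex costs with condition number $\kappa$, the error is halved every $\chi\,\mathrm{polylog}\,\kappa$ rounds. By contrast, linear methods with cost-independent gains that use only Hessians and their undamped inverses need $\Omega(\kappa^{1/4})$ steps even on one bus. For linear programs, the result lowers the dependence of first-order methods on the circuit imbalance from cubic to linear.**

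***Index Terms*—Condition number, distributed algorithm, energy body (EB), network flow, Newton descent.**

## I. Introduction

An energy internet joins electricity, heat, and gas networks through energy bodies (EBs), which produce, consume, and trade with their neighbors. Its energy management problem is to dispatch all devices and route all flows at least cost. A fully distributed method should keep only local variables and exchange a few numbers per link. It should also stay fast when costs differ by orders of magnitude and lines become congested.

Li *et al.* [1] pursued these aims with a distributed double-Newton descent (DDND) algorithm. It multiplies the primal velocity of each participant and each line by the inverse of its own Hessian, and it was faster than gradient descent in simulations. Such scaling does not remove the conditioning of the costs. For a quadratic cost $W$ with Hessian $A$, the flow $\dot x=A^{-1}(B^T\lambda-\nabla W(x))$, $\dot\lambda=l-Bx$ gives
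$$\ddot\lambda+\dot\lambda+BA^{-1}B^T\lambda=\text{const}.$$
The curvatures have moved into the price dynamics. This leaves the question of how much local second-order information can achieve.

Earlier work falls into three groups.

The first group consists of distributed Newton-type and accelerated methods [2]–[5]. Their guarantees assume smooth, strongly convex costs and depend polynomially on a cost condition number.

The second group treats linear programs using only products with the constraint matrix. Restarted primal-dual methods converge linearly, but the rate is set by a sharpness constant that depends on costs and loads [6]. The known bound for totally unimodular matrices is still polynomial in the magnitude of these data [7]. The closest result to ours is due to Cole *et al.* [8], who made the dependence on costs and loads logarithmic. Their method is for linear costs, and its step count is cubic in the circuit imbalance of the matrix, with further dimension factors.

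The third group uses network structure. The $\varepsilon$-relaxation method [9] is polynomial for convex costs on ordinary flow networks. Interior-point methods solve linear-cost flows in $n^{1/2+o(1)}(\sqrt n+\text{diameter})$ rounds [10], and solve problems with two-variable terms quickly on a single processor [11]. They rely on global linear solvers.

This article makes the following contributions.

1) The DSN algorithm is introduced. For strongly convex-concave problems, each period halves the error from any initial state. Up to logarithms, the length of a period depends only on the sensitivity of prices to changes in marginal costs (Theorem 1).

2) For separable costs, this sensitivity is at most a number $\chi$ determined by the balance matrix alone. Every separable convex problem with a primal-dual solution is then solved in $\chi$ times polylogarithmically many rounds (Theorems 2 and 3). To our knowledge, this is the first such bound, even for linear programs.

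3) The dependence on $\chi$ is optimal in the worst case among all distributed algorithms. On sparse lossless networks, the bound of $n$ times logarithmic factors is optimal up to those factors (Theorem 4).

4) Among linear methods with cost-independent gains, undamped Newton steps need a power of $\kappa$ on a single bus. Damped steps need at least $\log\kappa$ at accuracy of order $1/\log\kappa$ (Theorem 5).

Several ingredients are borrowed. Each phase of DSN is a step of the proximal method of multipliers [12], computed by the iteration of Chambolle and Pock [13]. Cycling through shifts goes back to alternating-direction methods [14]. Doubling a regularizer while moving its center is used in [15] to make gradients small. The bound on weighted least squares is classical [16], [17], and proximity arguments for separable costs appear in [18]. The new step is to raise the quantity damping and lower the price damping with their product fixed. Inequality (11) shows that the error in marginal costs then stays small across all scales.

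## II. System Structure and Preliminary Formulation

### A. EB and Energy Distribution Model

A *bus* is one balance equation, for example the heat balance of one EB. A *device* is a generator, storage unit, flexible load, converter, or line. With $n$ buses and $m$ scalar variables, the problem is
$$\min\; W(x)=\sum_e W_e(x_e)\qquad\text{subject to}\quad Bx=l. \tag{1}$$
Here $l$ contains the must-run loads. Each $W_e$ is a closed proper convex function, equal to $+\infty$ outside the operating limits. The matrix $B$ has full row rank and is scaled so that $\|B\|\le1$. Norms are Euclidean or spectral.

The costs are *separable* if every $x_e$ is a scalar. The model of [1] can be written in this way. Its multicarrier devices have polygonal operating regions, load-ratio constraints, and quadratic cross terms. Each of these is a sum of convex functions of single linear forms. Giving each form its own variable and its own internal bus makes the costs separable. The coefficients of the forms then become entries of $B$.

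### B. Analysis of Complexity

A *basis* is a set $I$ of $n$ columns for which $B_I$ is nonsingular. Define
$$\chi(B)=\max_I\|B_I^{-1}\|\ \ge 1 .$$
Throughout, $\chi$ denotes a known upper bound on $\chi(B)$.

An *incidence column* has entries in $\{0,\pm1\}$, with at most one $+1$ and at most one $-1$. Single-carrier devices, lossless lines, and one-to-one converters have such columns.

*Lemma 1:* Let $B_0$ be an integer matrix of full row rank. Suppose its absolute column sums are at most $C$, and let $\varrho_u$ be its absolute row sums. Put $B=\mathrm{diag}(C\varrho_u)^{-1/2}B_0$. Then $\|B\|\le1$ and $\chi(B)\le C\Delta\sqrt{mn}$, where one may take

(a) $\Delta=1$ and $C=2$, if all columns are incidence columns;

(b) $\Delta=C^k$, if all but $k$ columns are incidence columns;

(c) $\Delta=sC^{(r+1)(s+1)}$, if deleting $r$ rows leaves a block-diagonal matrix whose blocks have at most $s\ge1$ rows.

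The proof is in Appendix A. Part (a) covers the energy distribution layer of [1]. Part (c), with $r=3$, covers its market-clearing layer for any number of multicarrier devices with bounded integer coefficients. In that case each market row is a bus adjacent to all participants, and its sum can be accumulated along a spanning tree. When many unlike converters are placed in a congestible network, $\chi(B)$ can be exponentially large.

## III. Newton-Based Distributed Energy Management Strategy

### A. Distributed Communication Structure and Preliminary Knowledge

Bus $u$ and device $e$ are neighbors if the corresponding entry of $B$ is nonzero. In one *round*, every bus sends a message to its devices, and then every device replies. Rounds are synchronous, and each device can minimize its own cost plus a quadratic exactly.

For a parameter $\eta\ge0$, consider the system
$$B^T\lambda\in\partial W(x),\qquad Bx+\eta\lambda=l. \tag{2}$$
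For $\eta=0$ these are the optimality conditions of (1). For $\eta>0$, each bus also has a balancing source with quadratic cost.

*Assumption 1:* There are known constants $a,\nu>0$ and $H\ge1$ with the following properties.

(i) $W$ is $a$-strongly convex.

(ii) For every $q$, the map $G_q(\lambda)=B\nabla W^*(B^T\lambda+q)+\eta\lambda$ is $\nu$-strongly monotone. Here $W^*$ is the convex conjugate.

(iii) The solution $\lambda(q)$ of $G_q(\lambda)=l$ satisfies $\|\lambda(q)-\lambda(0)\|\le H\|q\|$ for all $q$.

Thus $H$ measures how far prices move when the marginal costs are lowered by $q$. Assumption 1 allows vector-valued devices. Under it, (2) has a unique solution $(x^*,\lambda^*)$, with $\lambda^*=\lambda(0)$.

### B. Main Algorithm

Set
$$J=5+\Big\lceil\log_2\max\Big\{1,\frac1{H^2a\nu}\Big\}\Big\rceil,\quad \theta=\frac1{10H\sqrt J},\quad K=\frac2\theta,\quad N=\lceil K\ln(144J)\rceil. \tag{3}$$
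Given damping parameters $\alpha,\beta$ and anchors $\bar x,\bar\lambda$, one round performs
$$x_e^+=\arg\min_\xi\Big\{W_e(\xi)-(B^T\lambda)_e^T\xi+\frac\alpha2\|\xi-\bar x_e\|^2+\frac{K\alpha}2\|\xi-x_e\|^2\Big\}, \tag{4}$$
$$\lambda_u^+=\frac{K\beta\lambda_u+\beta\bar\lambda_u+l_u-\big(B(2x^+-x)\big)_u}{(K+1)\beta+\eta}. \tag{5}$$

**Algorithm 1: DSN Algorithm.**

> **Initialize:** any $x$ and $\lambda$.
>
> **Repeat** the following *sweep*.
>
> 1. Each bus sets $\bar\lambda_u\leftarrow\lambda_u$.
> 2. For the *phases* $j=1,\dots,J$:
>    - a) set $\alpha=\alpha_j=2^{j-5}a$ and $\beta=\beta_j=\theta^2/\alpha_j$;
>    - b) each device sets $\bar x_e\leftarrow x_e$, and each bus resets $\lambda_u\leftarrow\bar\lambda_u$;
>    - c) perform $N$ rounds of (4) and (5).

*Remark 1:* A bus stores two numbers, and so does a scalar device. One number crosses each link in each direction per round. No curvature is transmitted, and no global test is made. For a quadratic cost on an interval, (4) is the clipped, damped Newton step
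$$x_e^+=\mathrm{clip}\Big(x_e-\frac{W_e'(x_e)-(B^T\lambda)_e+\alpha(x_e-\bar x_e)}{W_e''+(K+1)\alpha}\Big).$$

Define the error
$$\mathcal E(x,\lambda)=\max\{\|\lambda-\lambda^*\|,\ Ha\|x-x^*\|\}.$$

*Theorem 1:* Under Assumption 1, every sweep reduces $\mathcal E$ by at least a factor of two, from any state. A sweep takes $JN=O(HJ^{3/2}\log J)$ rounds.

The proof is in Appendix B. For a given $H$, the moduli $a$ and $\nu$ enter only through their logarithms. The next result shows that $H$ can be chosen independently of the costs.

*Theorem 2:* Let the costs be separable and $a$-strongly convex. Then Assumption 1 holds with $H=\chi$ in both of the following cases.

(a) $\eta>0$ and $\nu=\eta$. Arbitrary capacity limits are allowed.

(b) $\eta=0$, each $W_e$ has an $L$-Lipschitz derivative on $\mathbb R$, and $\nu=1/(\chi^2L)$.

In case (b), $J=5+\lceil\log_2\kappa\rceil$ with $\kappa=L/a$. The error relative to the exact solution of (1) is therefore halved every $O(\chi J^{3/2}\log J)$ rounds.

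The proof is in Appendix C. The main result removes all regularity assumptions on the costs.

*Theorem 3:* Let the costs be separable. Suppose that (1) has a primal-dual solution $(x^\circ,\lambda^\circ)$ of norm at most $R$, where $R\ge1$, and let $0<\varepsilon\le1$. Put $\mu=\varepsilon/(20R^2)$.

Run DSN from zero on the costs $W_e(x_e)+\mu x_e^2/2$, with $a=\eta=\nu=\mu$ and $H=\chi$, for $\lceil\log_2(\chi/\mu^2)\rceil$ sweeps. Then let each device output
$$x_e'=\arg\min_\xi\Big\{W_e(\xi)+\tfrac12\big(\xi-x_e-(B^T\lambda)_e\big)^2\Big\}.$$
The output respects all device limits and satisfies
$$\|Bx'-l\|\le\varepsilon,\qquad W(x')\le W(x^\circ)+\varepsilon .$$
The number of rounds is $O(\chi\Lambda^{5/2}\log\Lambda)$, where $\Lambda=\ln(20\chi R/\varepsilon)$.

The proof is in Appendix D.

*Corollary 1:* Consider (1) with separable costs and an unscaled balance matrix $B_0$ of full row rank whose columns are incidence columns. If a primal-dual solution has norm at most $R$, with $R\ge1$, then the guarantees of Theorem 3 are reached in $\sqrt{mn}\,\mathrm{polylog}(mR/\varepsilon)$ rounds.

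Indeed, the scaling in Lemma 1(a) changes the norms of prices and imbalances by a factor of at most $\sqrt{2m}$.

*Remark 2:* Theorem 3 includes linear programs with bounds on the variables, and each round uses one product with $B$ and one with $B^T$. For an unscaled matrix $B_0$, the entries of a basis inverse are ratios of entries of minimal-support vectors in $\ker[B_0,-I]$. They are therefore at most the circuit imbalance $\bar\kappa$ of that subspace. After dividing $B_0$ by its norm, $\chi(B)\le n\|B_0\|\bar\kappa$. This gives the comparison with [8].

*Remark 3:* For nonseparable costs with $\eta>0$, one may always take $\nu=\eta$ and $H=\max\{1,1/(2\sqrt{a\eta})\}$. To see this, let $v$ and $w$ be the changes in $x$ and $\lambda$ caused by $q$. Monotonicity gives $a\|v\|^2+\eta\|w\|^2\le v^Tq$, so $\eta\|w\|^2\le\|q\|^2/(4a)$. With this choice $J\le7$, and Theorem 1 recovers the classical accelerated rate of [13]. Any better bound on $H$ replaces $1/\sqrt{a\eta}$, at the price of logarithmic factors.

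## IV. Comparison Analysis

The comparisons in this section are lower bounds. Their proofs are in Appendix E.

### A. Dependence on the Network

*Theorem 4:* Consider any distributed algorithm, possibly randomized and with unlimited memory and message size, in which each load is initially known only to its own bus. Suppose it must achieve imbalance at most $\varepsilon$ with probability greater than $1/2$.

(a) For $\chi\ge4$ and $\varepsilon<1/\chi$, there is a matrix with $\chi(B)\le\chi$ on which it needs at least $(\chi/4)\ln(1/(\chi\varepsilon))$ rounds. This holds for $W(x)=\|x\|^2/2$ and $R\le\chi^2$.

(b) On a lossless path with $m=n$ and $\varepsilon<1/\sqrt n$, it needs at least $n$ rounds.

Hence Theorem 3, and Corollary 1 for $m=O(n)$, are worst-case optimal up to logarithmic factors.

### B. Dependence on the Costs

Consider one bus and two devices with costs $c_ex_e^2/2$, where $c_1,c_2\in[1,\kappa]$, and the balance $x_1+x_2=1$. After scaling, $\chi(B)=\sqrt2$. The optimum has $x_1^*=c_2/(c_1+c_2)$.

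A *linear method with cost-independent gains* starts from fixed numbers and forms linear combinations of stored numbers. Device $e$ may also multiply a stored number by $c_e$, or by $(c_e+\rho)^{-1}$ with a shift $\rho\ge0$. All coefficients and shifts may depend on time and on $\kappa$, but not on $c_1$ or $c_2$.

DSN is such a method. Explicit discretizations of DDND and of gradient flows, with or without momentum, are such methods with $\rho=0$, provided their gains do not depend on the costs.

*Theorem 5:* Suppose such a method computes $x_1^*$ to within $\varepsilon$ for all $c_1,c_2\in[1,\kappa]$, and device 1 performs $T$ multiplications.

(a) If all shifts are zero and $\varepsilon\le1/8$, then $T=\Omega(\kappa^{1/4})$.

(b) For arbitrary shifts, $T\ge M-1$ whenever $M=\lfloor(\log_7\kappa-1)/2\rfloor\ge1$ and $\varepsilon<1/(4M)$.

Part (a) follows the polynomial approach of [19]. By Theorem 2(b), DSN solves the same problem in $\mathrm{polylog}(\kappa/\varepsilon)$ rounds.

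## V. Conclusion

For separable convex costs, local damped Newton steps reduce the influence of cost conditioning to logarithmic factors, provided the damping is swept across scales. The remaining cost is linear in a condition number of the balance matrix, and this dependence is necessary in the worst case. The results assume synchronous rounds, exact local minimization, and known parameter bounds. The optimal power of the logarithm remains open, as does the case of many unlike converters, where $\chi(B)$ may be large.

## Appendix A: Proof of Lemma 1

By the Cauchy–Schwarz inequality, $(B_0x)_u^2\le\varrho_u\sum_e|B_{0,ue}|x_e^2$. Dividing by $C\varrho_u$ and summing over $u$ gives $\|B\|\le1$.

Suppose every entry of every basis inverse of $B_0$ is at most $\Delta$ in absolute value. Then
$$\|B_I^{-1}\|_F^2\le n\Delta^2\sum_uC\varrho_u\le C^2\Delta^2mn .$$
It remains to bound these entries. Since $|\det B_{0,I}|\ge1$, each entry is bounded by the absolute value of a cofactor.

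A matrix of incidence columns is totally unimodular, which proves (a). For (b), write each exceptional column as a sum of at most $C$ signed unit vectors. Expanding a cofactor by multilinearity gives at most $C^k$ terms, each in $\{0,\pm1\}$.

For (c), note that a basis contains at least as many columns of each block as that block has rows. The total surplus is $r$, so all but at most $r$ blocks are square and nonsingular.

Solve the basis system with a unit vector on the right. The square blocks contribute at most $s$ nonzero entries, each at most $C^{s-1}$ in absolute value. What remains is a nonsingular integer system of order at most $r(s+1)$. Its right side has absolute sum at most $sC^s$, and its inverse has entries at most $C^{r(s+1)}$. This proves (c). ∎

## Appendix B: Proof of Theorem 1

Let $E$ be the value of $\mathcal E$ at the start of the sweep. Let $\bar x_j$ be the quantity anchor in phase $j$, so that $\bar x_{j+1}$ is the output of that phase. Define $(\hat x_j,\hat\lambda_j)$ as the unique solution of
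$$B^T\hat\lambda_j+q_j\in\partial W(\hat x_j),\qquad B\hat x_j+\eta\hat\lambda_j=l+\beta_jd_j, \tag{6}$$
where
$$q_j=\alpha_j(\bar x_j-\hat x_j),\qquad d_j=\bar\lambda-\hat\lambda_j .$$
This solution exists because (6) is the zero condition of a maximal, strongly monotone operator $\mathcal A_j$.

Put $\hat x_0=x^*$, $\hat\lambda_0=\lambda^*$, $q_0=0$, and $d_0=\bar\lambda-\lambda^*$. For $j\ge0$, put $e_j=\bar x_{j+1}-\hat x_j$.

*Step 1: The rounds of one phase.* We drop the index $j$ and write $z=(x,\lambda)$. The operator is
$$\mathcal A(z)=\big(\partial W(x)-B^T\lambda+\alpha(x-\bar x),\ \ Bx+\eta\lambda-l+\beta(\lambda-\bar\lambda)\big).$$
Let
$$S=\begin{pmatrix}\alpha I&0\\0&\beta I\end{pmatrix},\qquad P=\begin{pmatrix}K\alpha I&B^T\\B&K\beta I\end{pmatrix}.$$
The updates (4) and (5) say that $P(z-z^+)\in\mathcal A(z^+)$. Since $\|B\|\le1$ and $\sqrt{\alpha\beta}=2/K$, we have $\frac K2S\preceq P\preceq\frac{3K}2S$.

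Strong monotonicity gives
$$(z^+-\hat z)^TP(z-z^+)\ \ge\ \|z^+-\hat z\|_S^2\ \ge\ \tfrac2{3K}\|z^+-\hat z\|_P^2 .$$
Hence $\|z^+-\hat z\|_P\le(1+\frac2{3K})^{-1}\|z-\hat z\|_P$.

Because $K\ge20$, we have $2\ln(1+\frac2{3K})\ge1/K$. The phase starts at $(\bar x_j,\bar\lambda)$. By the choice of $N$, its output $z_j$ satisfies
$$\|z_j-\hat z_j\|_S^2\le\frac3{144J}\Big(\frac{\|q_j\|^2}{\alpha_j}+\beta_j\|d_j\|^2\Big)=\frac{\beta_j}{48J}\Big(\frac{\|q_j\|^2}{\theta^2}+\|d_j\|^2\Big). \tag{7}$$

*Step 2: The prices.* By (6), $G_{q_j}(\hat\lambda_j)-l=\beta_jd_j$. Write $g=\hat\lambda_j-\lambda(q_j)$. Assumption 1(ii) gives $\beta_jg^Td_j\ge\nu\|g\|^2$. By Assumption 1(iii), the vector $g+d_j=\bar\lambda-\lambda(q_j)$ has norm at most $E+H\|q_j\|$. Therefore
$$\|d_j\|\le E+H\|q_j\|, \tag{8}$$
$$\|\hat\lambda_j-\lambda^*\|\le\frac{\beta_j}{\beta_j+\nu}\big(E+H\|q_j\|\big)+H\|q_j\|. \tag{9}$$

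*Step 3: The change from one phase to the next.* Fix $j\ge1$, and set
$$v=\hat x_j-\hat x_{j-1}=e_{j-1}-q_j/\alpha_j,\qquad w=\hat\lambda_j-\hat\lambda_{j-1}=d_{j-1}-d_j,\qquad \delta=q_j-q_{j-1}.$$
Subtracting the balance equations gives $Bv+\eta w=p$, where

- for $j=1$, $p=\beta_1d_1=\beta_1(d_0-w)$;
- for $j\ge2$, $p=\beta_j(d_j-2d_{j-1})=\beta_j(-d_{j-1}-w)$.

In both cases $w^Tp\le\beta_j\|d_{j-1}\|^2/4$. Monotonicity of $\partial W$ gives $v^T(B^Tw+\delta)\ge0$. Consequently,
$$-v^T\delta\le w^Tp-\eta\|w\|^2\le\beta_j\|d_{j-1}\|^2/4. \tag{10}$$
Multiply (10) by $2\alpha_j$. Its left side becomes
$$2q_j^T\delta-2\alpha_je_{j-1}^T\delta=\|q_j\|^2-\|q_{j-1}\|^2+\|\delta-\alpha_je_{j-1}\|^2-\alpha_j^2\|e_{j-1}\|^2 .$$
Since $\alpha_j\beta_j=\theta^2$, we obtain
$$\|q_j\|^2\le\|q_{j-1}\|^2+\alpha_j^2\|e_{j-1}\|^2+\tfrac12\theta^2\|d_{j-1}\|^2. \tag{11}$$

*Step 4: Induction.* We claim that, for $1\le j\le J$,
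$$\|q_j\|^2\le\frac{E^2}{256H^2}+j\theta^2E^2. \tag{12}$$
For $j=1$, this follows from (11), because $\alpha_1\|e_0\|\le E/(16H)$ and $\|d_0\|\le E$.

Suppose (12) holds for $j$. Since $J\theta^2=1/(100H^2)$ and $\frac1{256}+\frac1{100}<\frac1{64}$, inequalities (12) and (8) give
$$\|q_j\|\le\frac E{8H},\qquad\|d_j\|\le\frac{9E}8. \tag{13}$$
The last bracket in (7) is then at most $(100J+81)E^2/64\le3JE^2$. Hence
$$\|z_j-\hat z_j\|_S^2\le\beta_jE^2/16. \tag{14}$$
For $j<J$, it follows that $\alpha_{j+1}^2\|e_j\|^2=4\alpha_j^2\|e_j\|^2\le\theta^2E^2/4$. The next increment in (11) is therefore at most $(\frac14+\frac{81}{128})\theta^2E^2\le\theta^2E^2$. This proves (12), and thus (13) and (14), for all $j\le J$.

*Step 5: The end of the sweep.* By (3), $\alpha_J\ge\max\{a,1/(H^2\nu)\}$. Thus $\beta_J\le\theta^2H^2\nu\le\nu/8$. Inequalities (9) and (13) give $\|\hat\lambda_J-\lambda^*\|\le E/4$. By (14), the output price is within $E/4$ of $\hat\lambda_J$, so it is within $E/2$ of $\lambda^*$.

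For the quantities, now put $v=\hat x_J-x^*$ and $w=\hat\lambda_J-\lambda^*$. Strong convexity and (6) give
$$a\|v\|^2\le v^T(B^Tw+q_J)\le v^Tq_J+\beta_Jw^T(d_0-w)\le\|v\|\|q_J\|+\beta_JE^2/4 .$$
Since $\beta_J=\theta^2/\alpha_J\le\theta^2/a$, this implies $\|v\|\le\|q_J\|/a+\theta E/(2a)$. By (14), $\|e_J\|\le\theta E/(4a)$. Therefore
$$Ha\|\bar x_{J+1}-x^*\|\le\frac E8+\frac34H\theta E\le\frac E5 .$$
Both components of $\mathcal E$ are at most $E/2$. ∎

## Appendix C: Proof of Theorem 2

We first recall the least-squares identity of [16]. Let $D$ be positive diagonal. Cramer's rule and the Cauchy–Binet formula give
$$(BDB^T)^{-1}BDq=\sum_I\omega_I\,B_I^{-T}q_I,\qquad \omega_I=\frac{(\det B_I)^2\prod_{e\in I}D_{ee}}{\det(BDB^T)},$$
where the sum runs over all bases. The weights are nonnegative and sum to one, so $\|(BDB^T)^{-1}BD\|\le\chi$.

Multiplying on the left by the contraction $(BDB^T+\eta I)^{-1}BDB^T$ gives
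$$\|(BDB^T+\eta I)^{-1}BD\|\le\chi. \tag{15}$$
When $\eta>0$, (15) extends by continuity to nonnegative diagonal $D$.

In case (a), Assumption 1(ii) holds because $\nabla W^*$ is monotone. In case (b), $\nabla W^*$ is $(1/L)$-strongly monotone, and $BB^T\succeq B_IB_I^T\succeq\chi^{-2}I$ for any basis $I$. This gives the stated value of $\nu$.

For Assumption 1(iii), let $w=\lambda(q)-\lambda(0)$. Each $(W_e^*)'$ is a nondecreasing scalar function. Taking secant slopes,
$$\nabla W^*(B^T\lambda(q)+q)-\nabla W^*(B^T\lambda(0))=D(B^Tw+q)$$
for some nonnegative diagonal $D$, which can be taken positive in case (b). Subtracting the two balance equations gives $(BDB^T+\eta I)w=-BDq$. Now (15) yields $\|w\|\le\chi\|q\|$. ∎

## Appendix D: Proof of Theorem 3

Let $z^*=(x^*,\lambda^*)$ solve the regularized system
$$B^T\lambda^*-\mu x^*\in\partial W(x^*),\qquad Bx^*+\mu\lambda^*=l,$$
and let $z^\circ=(x^\circ,\lambda^\circ)$. Monotonicity gives $(z^*-z^\circ)^Tz^*\le0$, so $\|z^*\|\le R$.

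The initial error is at most $\chi R$. By Theorems 1 and 2(a), the final error is at most $\mu^2R$. Hence
$$\|\lambda-\lambda^*\|\le\mu R,\qquad\|x-x^*\|\le\mu R .$$

The proximal map of $W$ is nonexpansive. It sends $x+B^T\lambda$ to $x'$, and it sends $x^*+B^T\lambda^*-\mu x^*$ to $x^*$. Thus $\|x'-x^*\|\le3\mu R$. It follows that
$$\|x-x'\|\le4\mu R,\qquad\|Bx'-l\|\le4\mu R\le\varepsilon .$$

Moreover, $B^T\lambda+x-x'\in\partial W(x')$. Since $\|\lambda\|\le2R$ and $\|x'-x^\circ\|\le3R$, convexity gives
$$W(x')-W(x^\circ)\le\lambda^T(Bx'-l)+(x-x')^T(x'-x^\circ)\le20\mu R^2=\varepsilon .$$
Both $J$ and the number of sweeps are $O(\Lambda)$, which gives the round count. ∎

## Appendix E: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* For (a), let $\gamma=1-2/\chi$ and $n=\lceil(\chi/4)\ln(1/(\chi\varepsilon))\rceil$. Let $Z$ be the $n\times n$ lower shift matrix, and put $B=(I-\gamma Z)/2$. Then $\|B\|\le1$ and $\chi(B)=\|B^{-1}\|\le\chi$.

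Take $l=(\sigma/2,0,\dots,0)^T$ with $\sigma=\pm1$. The only feasible point has $x_t=\sigma\gamma^{t-1}$. Its squared norm is at most $\chi/2$, and the prices are $B^{-T}x$, so $R=\chi^2$ is valid.

Any output with imbalance at most $\varepsilon$ satisfies $|x_n-\sigma\gamma^{n-1}|\le\chi\varepsilon$. Since $\gamma\ge e^{-4/\chi}$, we have $\gamma^{n-1}>\chi\varepsilon$. The output $x_n$ must therefore have the sign of $\sigma$.

Information from bus 1 first reaches device $n$ in round $n$. With fewer rounds, $x_n$ has the same distribution for both values of $\sigma$. The algorithm then fails with probability at least $1/2$ for one of them.

For (b), take $B_0=I-Z$ and $l=(\sigma,0,\dots,0)^T$. Then $|x_n-\sigma|\le\sqrt n\,\varepsilon<1$, and the same argument applies. ∎

*Proof of Theorem 5.* By induction on the multiplications of device 1, the output has the form $P(c_1)/Q(c_1)$ with $\deg P\le T$. Here $Q$ is the product of the factors $c_1+\rho$ that were inverted. Only $P$ depends on $c_2$.

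(a) Let $\kappa\ge9$, $s=\sqrt\kappa$, $c_2=s$, and $c_1=st$ with $t\in[1/s,s]$. The output is a Laurent polynomial $F(t)$ with exponents in $[-T,T]$. It lies within $1/8$ of $1/(1+t)$.

The function $(F(t)-F(1/t))^2$ is invariant under $t\mapsto1/t$. It is therefore a polynomial of degree at most $2T$ in $y=t+1/t$. This polynomial is at most $4$ on $[2,s+1/s]$, vanishes at $y=2$, and is at least $1/16$ at $y=10/3$.

Its derivative thus reaches $3/64$ somewhere on the interval. Markov's inequality bounds the derivative by $32T^2/(s-2)$. Hence $T^2\ge3(\sqrt\kappa-2)/2048$.

(b) For $0\le k\le M$, let $f_k(c)=7^{2k+1}/(c+7^{2k+1})$. This is the optimum as a function of $c_1$ when $c_2=7^{2k+1}$. Form the $M\times M$ matrix
$$A_{ik}=f_k(7^{2i})-f_{k-1}(7^{2i}),\qquad1\le i,k\le M .$$
Its entries are nonnegative, its row sums are at most $1$, and its diagonal entries equal $3/4$. It is therefore diagonally dominant with margin at least $1/2$.

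Replacing each $f_k$ by the output of the method changes every entry by at most $2\varepsilon<1/(2M)$. The matrix remains nonsingular. All these outputs lie in the space $\{P/Q:\deg P\le T\}$, which has dimension $T+1$. Hence $M\le T+1$. ∎
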